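# Private Stochastic Gradient Descent with Memory: How Much Can a Record Remember?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noisy stochastic gradient descent in which every record keeps a hidden memory with $k$ states. Up to logarithmic factors, the noise needed to make $T$ steps on $n$ records $(\epsilon,\delta)$-differentially private is $k+\sqrt T/(n\epsilon)$ times the Lipschitz constant, for $nk^2\le T\le \tilde O(n^2/k^2)$. The second term is the usual cost without memory. Thus, at noise multiplier $\sigma$, amplification by subsampling tolerates about $\log_2\sigma$ bits per record. A few more bits can reveal the sum of the data exactly.

## 1 Introduction

A model trained on personal data can disclose that data, and differential privacy is the usual way to limit the disclosure. It asks that replacing one record barely change the distribution of what is released. In stochastic optimization, much of this protection comes from the secrecy of the sampling: an observer does not know which record was used at which step.

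Consider minimizing $F(w)=\mathbb E_z[f(w,z)]$ from $n$ records, where $f(\cdot,z)$ is $L$-Lipschitz. Noisy SGD draws a uniform index, adds Gaussian noise of standard deviation $\sigma L$ to a subgradient at that record, and repeats this $T\ge n$ times. With secret indices, $\sigma=\tilde O(1+\sqrt T/(n\epsilon))$ suffices for privacy (Bassily et al., 2014; Abadi et al., 2016). With public indices, the second term grows by a factor of about $\sqrt n$.

Arora, Marinov and Ullah (2020) obtain a linear-time algorithm for non-smooth losses by giving every record one hidden bit, which says whether the record has been drawn before. A fresh record contributes its subgradient and a used record contributes only noise. The same device suggests many other rules. A record could retire after its hinge loss has been active three times, or weight itself by whether it was misclassified at its last visit. We ask how much each record can remember before amplification by subsampling is lost.

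Composition theorems do not answer this question. Given the hidden states, one step is a subsampled Gaussian mechanism, but the states depend on the earlier indices, which must stay secret. Moreover, exactly one record is drawn per step. The other records therefore jointly know when the protected record was drawn, and their later gradients may give this away.

We show that the required noise multiplier is
$$\tilde\Theta\Big(k+\frac{\sqrt T}{n\epsilon}\Big),$$
where $k$ is the number of states per record (Theorem 3). The main contribution is the upper bound. It allows gradients and memory updates to depend arbitrarily on the record, its state and all earlier iterates. We know of no earlier bound for such rules that retains amplification over polynomially many epochs.

The proof couples two runs that produce the same transcript. Each record on which the runs disagree causes new disagreements at a rate of about $1/\sigma$ per epoch. We steer these to records that are in likely states, and show that disagreements created at unit rate then leave only $O(k)$ outstanding. The disagreement therefore stays small when $\sigma\gg k$.

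## 2 Notation and Preliminaries

A dataset is $S=(z_1,\dots,z_n)$, and two datasets are neighbors if they differ in one entry. We normalize $L=1$. Logarithms are natural, $\Lambda=\log(n/\delta)$ with $\delta\le 1/2$, and $x_\pm=\max(\pm x,0)$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda$. We write $\mathbb E[X;A]$ for $\mathbb E[X\mathbf 1_A]$.

### 2.1 Differential privacy

**Definition 1** (Dwork et al., 2006). Two distributions are *$(\epsilon,\delta)$-indistinguishable* if $P(A)\le e^\epsilon P'(A)+\delta$ and $P'(A)\le e^\epsilon P(A)+\delta$ for every event $A$. An algorithm is *$(\epsilon,\delta)$-differentially private* if its outputs on any two neighbors are $(\epsilon,\delta)$-indistinguishable.

### 2.2 Change of measure

The next lemma is a form of the martingale argument behind advanced composition (Dwork et al., 2010).

**Lemma 1.** Let $O_1,\dots,O_T$ be adapted to a filtration $(\mathcal H_t)$, and let $P_t$ be the law of $O_t$ given $\mathcal H_{t-1}$. Let $\tau$ satisfy $\{t\le\tau\}\in\mathcal H_{t-1}$. Let $\mathbb Q$ be another law for the sequence, with kernels $Q_t(\cdot\mid O_{<t})$. Suppose that on $\{t\le\tau\}$ there is a function $\rho_t$, determined by $\mathcal H_{t-1}$, with
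$$\rho_t\,dP_t\le dQ_t,\qquad |\rho_t-1|\le\beta\le\tfrac12,\qquad \int\rho_t\,dP_t\ge1-\beta^2 .$$
Then for every $t$ and $x>0$ there is an event $\Omega$ of probability at least $1-e^{-x}$ such that, for all $\Gamma\ge0$,
$$\mathbb E[\Gamma(O_{\le t});\,\Omega,\ t\le\tau]\le\exp\big(2T\beta^2+\beta\sqrt{2Tx}\big)\,\mathbb E_{\mathbb Q}\Gamma(O_{\le t}).$$

*Proof.* Evaluate $\rho_i$ at $O_i$, and put $\rho_i=1$ for $i>\tau$. Integrating out the steps from last to first gives $\mathbb E[\Gamma\prod_{i\le t}\rho_i;\,t\le\tau]\le\mathbb E_{\mathbb Q}\Gamma$. We have $-\log\rho_i\le(1-\rho_i)+\beta^2$, and $1-\rho_i\in[-\beta,\beta]$ has conditional mean at most $\beta^2$. By Azuma's inequality, $-\sum_{i\le t}\log\rho_i\le2T\beta^2+\beta\sqrt{2Tx}$ with probability at least $1-e^{-x}$. ∎

## 3 Related Work

Earlier analyses can be grouped by what is carried from one step to the next.

**No hidden state.** Bassily et al. (2014), Abadi et al. (2016) and Wang et al. (2019) compose subsampled mechanisms that depend on the past only through released values. Lebeda et al. (2024) show that Poisson and fixed-size sampling can have very different guarantees even in this setting.

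**State in the sampler.** Participation is correlated across steps in shuffling (Erlingsson et al., 2019; Feldman et al., 2021), random check-ins (Balle et al., 2020) and minimum-separation sampling (Dong and Ganesh, 2026). In these schemes the participation pattern does not depend on the data or the iterates. Chua et al. (2024) observe that, under shuffling, the other records leak the position of the protected one. The same leak is the obstacle here, and memory lets it accumulate.

**State in the records.** The closest work is Arora et al. (2020). Their composition step conditions on the earlier indices, and nothing in it uses the size of the memory. Theorem 1 shows that such an argument cannot be valid in general, although their particular algorithm can be analyzed another way (Section 6). Real-valued local state appears in private coordinate descent (Damaskinos et al., 2021) and private ADMM (Cyffers et al., 2023). We make no claim about those algorithms. The preprint *Privacy Has Memory* (2026) studies a different failure, in which numerical buffers carry one inclusion into later steps.

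## 4 Algorithm and Reconstruction Attack

A *$k$-state rule* consists of an initial state $s_0(z)\in[k]$, gradient maps $g_t$ with values in the Euclidean unit ball, and update maps $\psi_t$ with values in $[k]$. All maps are measurable and otherwise arbitrary, as is the dimension. Randomized rules are covered by conditioning on their coins.

> **Algorithm 1: Noisy SGD with memory**
>
> 1. Set $s_{j,0}=s_0(z_j)$ for all $j\in[n]$.
> 2. For $t=1,\dots,T$:
>    - Draw $I_t$ uniformly from $[n]$, and write $j=I_t$. We say that $j$ is *visited*.
>    - Set $y_t=g_t(z_j,s_{j,t-1},y_{<t})+\sigma\xi_t$, where $\xi_t$ is standard Gaussian.
>    - Set $s_{j,t}=\psi_t(z_j,s_{j,t-1},y_{\le t})$. All other states are unchanged.
> 3. Output the transcript $(y_1,\dots,y_T)$.

The iterates of projected SGD, or of mirror descent with any potential, are functions of the transcript. The update of Arora et al. (2020) is a two-state rule.

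We first show that slightly more than $\sigma$ states destroy privacy.

**Theorem 1.** Suppose that $300\max(\sigma,1)\log n\le k\le\sqrt n$, with $n\ge 2$, and that $T\ge nk^2$. There is a one-dimensional $k$-state rule whose transcript determines $\sum_jz_j$ with probability at least $1-1/n$, for every $S\in\{0,1\}^n$.

In this rule each record remembers the error in what it has transmitted, pushes that error toward zero, and periodically doubles it. The idea comes from feedback coding (Schalkwijk and Kailath, 1966) and zooming quantizers (Brockett and Liberzon, 2000). The proof is in Appendix A.

## 5 Privacy Proof

Fix neighbors $S,S'$ that differ in record 1. We first replace the Gaussian noise by a bounded likelihood condition. Call the process *$\gamma$-flat* if, given $y_{<t}$, there is a probability measure $\nu_t$ with the following property: for every record of $S$ or $S'$ and every state, the output $y_t$ has a density with respect to $\nu_t$ with values in $[1-\gamma,1+\gamma]$.

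**Theorem 2.** There is an absolute constant $C$ such that the following holds. If the process is $\gamma$-flat,
$$\gamma\le\frac1{Ck\Lambda^3}\qquad\text{and}\qquad n\le T\le\frac{n^2}{Ck^2\Lambda^8},$$
then its transcripts on $S$ and $S'$ are $(C\Lambda^{5/2}\gamma\sqrt T/n,\ \delta)$-indistinguishable.

We define when a run on $S$ is *regular*, and show that a regular run can be coupled to a run on a slightly changed dataset. Applied to the deletion of a few records, this coupling shows that the transcript carries little information about their visits. That in turn implies that the run stays regular for one more step. Tracking where two coupled systems differ is the idea of disagreement percolation (van den Berg and Maes, 1994).

Set
$$\ell=\lceil10\Lambda\rceil,\qquad\theta=\frac1{100k},\qquad N=C_1k\ell^2,\qquad m=20C_2k\ell^3 .$$
We choose the large integers $C_1$, $C_2$ and $C$ in that order, and $O(\cdot)$ hides constants independent of them. The hypotheses give
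$$\gamma m\le c,\qquad m\ell\sqrt T\le cn,\qquad T\le e^\ell,\tag{1}$$
where $c>0$ is as small as we wish. In particular $m\le cn$, and $n$ and $\ell$ are large.

Among records $2,\dots,n$, set aside $m$ disjoint *pairs*, and group them into *blocks* of $20\ell^2$ pairs. The remaining records are *ordinary*.

### 5.1 Regular runs

Consider a run on $S$. Once $y_t$ is drawn, let $r_t(j,s)$ be its density under record $j$ in state $s$, and abbreviate $\psi_t(j,s)=\psi_t(z_j,s,y_{\le t})$. Put $W_t=\sum_jr_t(j,s_{j,t-1})$.

The *forecast* $\pi_{j,t}$ is the law after $t$ steps of the following chain on $[k]$. It starts at $s_{j,0}$. At step $i$ it moves from $s$ to $\psi_i(j,s)$ with probability $r_i(j,s)/W_i$, and otherwise stays.

Next, fix an ordinary record $j$, a pair $H$, and a record $u\notin H\cup\{j\}$. At every step $i$ at which $j$ or $u$ is visited, a *clone* of $j$ is born.

- Its state after step $i$ is $s_{j,i-1}$ if $j$ is visited, and $\psi_i(j,s_{j,i-1})$ otherwise. The clone thus does the opposite of $j$.
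- At each later step $i'$ at which a member of $H$ is visited, a clone in state $s$ moves to $\psi_{i'}(j,s)$ with probability $r_{i'}(j,s)/\sum_{v\in H}r_{i'}(v,s_{v,i'-1})$. It makes no other moves.
- It *survives to $t$* if its state differs from that of $j$ after each of the steps $i,\dots,t$.

Let $M_t(j,u,H)$ be the expected number, given the run, of clones that survive to $t$ and were born at a step $i\le t$ with $\pi_{j,i-1}(s_{j,i-1})\ge\theta$. Note that $M_t\le T$. Define the *load*
$$D_t(u,H)=\frac1n\sum_{j\text{ ordinary},\ j\ne u}M_t(j,u,H).$$

The run is *regular at time $t$* if both of the following hold:

- **(a)** Fewer than $n/2$ ordinary records have $\pi_{j,t}(s_{j,t})<3\theta$.
- **(b)** For every record $u$, every block has fewer than $\ell$ pairs $H\not\ni u$ with $D_t(u,H)>N$.

Call this event $G_t$, and put $G_{<t}=G_0\cap\dots\cap G_{t-1}$. The event $G_t$ depends only on the first $t$ steps, and $G_0$ always holds.

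### 5.2 The twin run

We construct a second run, the *twin*, which has the same $y_t$ but its own indices $\tilde I_t$ and states $\tilde s_{j,t}$. It comes in two versions.

- The *replacement twin* runs on $S'$. It uses the $m'=20\ell^2$ pairs of one block. We put $J=\emptyset$, and call $d=1$ the *donor*.
- The *deletion twin* runs on $S$ with a set $J$ removed, where $1\le|J|\le3\ell+1$. It uses all pairs disjoint from $J$, and we put $m'=m$. The donor $d$ is a fixed ordinary record outside $J$.

The *reserve* $R$ consists of the donor and the members of the pairs in use. Ordinary records outside $J\cup\{d\}$ are *movable*. When the two states of a movable record become different, the record is *attached* to a uniformly random free pair among those in use. That pair is *busy* until the two states agree again.

At step $t$, write $r_j$ and $\tilde r_j$ for the density of $y_t$ under record $j$ in the run and in the twin. Write $r(A)$ and $\tilde r(A)$ for their sums over a set $A$, and put
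$$\Delta=\sum_{j\notin J}(r_j-\tilde r_j),\qquad\tilde W_t=\sum_{j\notin J}\tilde r_j .$$
Define $\tilde\pi_{j,t}$ for every record of $S$ in the same way as $\pi_{j,t}$, with $\tilde W$ in place of $W$. Let $\tilde E$ be the set of movable records with $\tilde\pi_{j,t-1}(\tilde s_{j,t-1})\ge2\theta$. Let $E$ be the set of its unattached members.

To *draw from* a set means to choose an element with probability proportional to $\tilde r_j$. Given $(y_t,I_t)$, the twin chooses its index with fresh coins as follows.

| Visited record $I_t$ | Index $\tilde I_t$ |
|---|---|
| in $J$ | drawn from $E$ |
| the donor | drawn from $E$ with probability $\Delta_+/r_d$, otherwise from $R$ |
| in a pair $H$ to which $j$ is attached | $j$ with probability $\tilde r_j/r(H)$, otherwise drawn from $R$ |
| in a free pair in use, or attached | drawn from $R$ |
| in $E$ | drawn from $R$ with probability $\Delta_-/r(E)$, otherwise $I_t$ |
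| any other | $I_t$ |

The twin performs step $t$ only if $G_{<t}$ holds and fewer than $m'/2$ pairs were busy after every earlier step. We write $t\le\tau$ for this event.

**Lemma 2.** If $t\le\tau$, then step $t$ is well defined and the following hold.

1. $|\Delta|\le6\gamma m'$.
2. $\|\pi_{j,i}-\tilde\pi_{j,i}\|_1\le\theta/2$ for all $j$ and all $i\le t$.
3. $|E|\ge n/4$, and every $j\in E$ has $\pi_{j,t-1}(s_{j,t-1})\ge\theta$.
4. Let $V_t=\{I_t\}\cap J$. Given the past, the density of $y_t$ jointly with $\tilde I_t=j$ and the value of $V_t$ is
$$\frac{\tilde r_j}n\Big(1+\frac{\Delta\,\mathbf 1_{j\in E}}{r(E)}\Big)\ \text{ for }V_t=\emptyset,\qquad\frac{\tilde r_j}n\cdot\frac{r_u\,\mathbf 1_{j\in E}}{r(E)}\ \text{ for }V_t=\{u\}.\tag{2}$$

*Proof.* Only reserve and attached records contribute to $\Delta$. There are at most $3m'$ of them, and each contributes at most $2\gamma$. This proves the first claim, and shows that $|W_i-\tilde W_i|=O(\ell)$ for $i\le t$. The transition probabilities of the two forecasts therefore differ by $O(\ell/n^2)$ per step. Their total difference is $O(\ell T/n^2)\le\theta/2$ by (1).

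By the second claim, $E$ contains every unattached movable record with $\pi_{j,t-1}(s_{j,t-1})\ge3\theta$, and none for which this value is below $\theta$. Condition (a) gives $|E|\ge n/2-O(m)\ge n/4$. All probabilities in the table are consequently at most one.

Given the past, $y_t$ jointly with $I_t=j$ has density $r_j/n$. The total weight that the table sends to the reserve is
$$r(R)-\Delta_++\sum_{j\text{ attached}}(r_j-\tilde r_j)+\Delta_-=\tilde r(R).$$
So each reserve record $j$ receives weight $\tilde r_j$. An attached record receives $\tilde r_j$ from its pair. A record $j\in E$ has $r_j=\tilde r_j$. It loses $r_j\Delta_-/r(E)$, gains $r_j\Delta_+/r(E)$ from the donor, and gains $r_jr_u/r(E)$ from each $u\in J$. Every other record keeps its weight $r_j=\tilde r_j$. ∎

**Lemma 3.** For either twin and every $t$, $\ \mathbb P(G_{<t},\ \tau<t)\le Te^{-m'}$.

*Proof.* Condition on the whole run on $S$, so that only the twin's coins are random. It suffices to fix $i$ for which $G_i$ holds and bound by $e^{-m'}$ the probability that $i\le\tau$ and at least $m'/2$ pairs are busy after step $i$.

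Call a pair in use *light* if $D_i(u,H)\le N$ for all $u\in J\cup\{d\}$. By (b), at most $(3\ell+2)\ell\cdot m'/(20\ell^2)\le m'/4$ pairs in use are not light. So on the event in question, at least $m'/4$ light pairs are busy.

At most one record is attached per step. A record $j$ can be attached at step $a$ only if $I_a\in J\cup\{d,j\}$ and $\pi_{j,a-1}(s_{j,a-1})\ge\theta$. At least $m'/2-|J|\ge m'/4$ pairs are then free. Whatever the past, the probability that $j$ is attached to a given pair at that step is thus $O(\lambda/(nm'))$, where $\lambda=\gamma m'$ for the replacement twin and $\lambda=1$ for the deletion twin.

While $j$ is attached to $H$, its twin state moves exactly as the clone born at step $a$. Realize the choice in the third row of the table by one independent uniform variable per step, and use these variables to move the clones as well. Survival of a clone moved by $H$ then depends only on the variables at the visits of $H$. Different pairs use disjoint sets of variables, and the coins that cause attachments are independent of all of them.

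Now fix $m'/4$ light pairs. If they are all busy, each has a record and an attachment step whose clone survives to $i$, and these steps are distinct. Condition on the uniform variables, multiply the bounds on the attachment probabilities, and sum over records and steps. Averaging over the uniform variables, the probability that all these pairs are busy is at most
$$\prod_HO\Big(\frac\lambda{m'}\sum_{u\in J\cup\{d\}}D_i(u,H)\Big).$$
Each factor is $O(\gamma N)$ for the replacement twin and $O(\ell N/m)$ for the deletion twin. Both are at most $e^{-8}$, by (1) and the choice of $C_2$. A union bound over sets of pairs gives $2^{m'}e^{-2m'}\le e^{-m'}$. ∎

### 5.3 Runs stay regular

Fix a deletion twin. We compare $O_t=(y_t,\tilde I_t,V_t)$ with a law $\mathbb Q$ under which the visits of $J$ have no effect on the transcript.

Under $\mathbb Q$, the sequence $(y_t,\tilde I_t)$ is an exact run of the flat process on the records outside $J$. We call it the *background*. It determines $\tilde W_t$, $\tilde\pi$ and $\tilde E$. Put
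$$\zeta_t=\frac{\tilde W_t}{\tilde r(\tilde E)}\,\mathbf 1\{\tilde I_t\in\tilde E\}\ \text{ if }|\tilde E|\ge n/4,\qquad\zeta_t=1\ \text{ otherwise}.$$
Then $0\le\zeta_t\le5$, and $\zeta_t$ has mean one given the past and $y_t$.

Split $J$ into *groups*, where two records of the same pair form one group and every other record is alone. Given the background, the groups evolve independently. At step $t$ each group puts at most one member into $V_t$, choosing $u$ with probability $\zeta_tr_t(u,s_{u,t-1})/\tilde W_t$. Members of $V_t$ count as visited and update their states.

**Lemma 4.** For every $t$ there is an event $\Omega_t\subseteq\{t\le\tau\}$ such that $\mathbb P(G_{<t}\setminus\Omega_t)\le2e^{-2\ell^2}$ and
$$\mathbb E[\Gamma(O_{\le t});\Omega_t]\le e\,\mathbb E_{\mathbb Q}\Gamma(O_{\le t})\qquad\text{for all }\Gamma\ge0 .$$

*Proof.* Suppose that step $i$ is performed. Under $\mathbb Q$, the density of $y_i$ jointly with $\tilde I_i=j$ is $\tilde r_j/(n-|J|)$. Given these, $V_i=\emptyset$ has probability $1-O(\ell/n)$. If $j\in\tilde E$, then $V_i=\{u\}$ has probability $(1-O(\ell/n))\,r_u/\tilde r(\tilde E)$. Also $\tilde r(\tilde E)=r(E)+O(m)$. So wherever (2) is positive, the ratio of the $\mathbb Q$-density to (2) is $1+O(m/n)$.

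The remaining outcomes have $|V_i|\ge2$, or have $V_i\ne\emptyset$ with $\tilde I_i$ attached. Their $\mathbb Q$-probability is $O(m\ell/n^2)$. Hence Lemma 1 applies with $\beta=O(m/n)$. For $x=2\ell^2$ its exponent is at most one, by (1). Lemma 3 bounds the probability that the twin has stopped by $Te^{-m}\le e^{-2\ell^2}$. ∎

Let $j\in J$ be ordinary, and let $\mu_{j,t}$ be the law of $s_{j,t}$ under $\mathbb Q$ given the background. It differs from $\tilde\pi_{j,t}$ because of the factors $\zeta_t$, to which later steps of the rule may react. The next lemma controls this difference.

**Lemma 5.** With $\mathbb Q$-probability at least $1-e^{-2\ell^2}$, we have $\mu_{j,t}(s)\ge0.95\,\tilde\pi_{j,t}(s)$ for all $t$ and all $s$ with $\tilde\pi_{j,t}(s)\ge\theta/2$.

*Proof.* Write $\pi_t=\tilde\pi_{j,t}$ and $\mu_t=\mu_{j,t}$. Then $\pi_t=\pi_{t-1}(\mathrm{Id}+A_t)$ and $\mu_t=\mu_{t-1}(\mathrm{Id}+\zeta_tA_t)$, where $A_t$ moves the fraction $r_t(j,s)/\tilde W_t\le2/n$ of the mass at $s$ to $\psi_t(j,s)$. Both matrices are stochastic. Define, coordinatewise,
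$$b_0=\pi_0,\qquad b_t=\min\{\pi_t,\ b_{t-1}(\mathrm{Id}+\zeta_tA_t)\},$$
so that $0\le b_t\le\mu_t$. Consider the potential
$$\Psi_t=\sum_{s:\,\pi_t(s)>0}\frac{(\pi_t(s)-b_t(s))_+^2}{\pi_t(s)}.$$

The summand is jointly convex and homogeneous of degree one. So the potential does not increase when one stochastic matrix is applied to both arguments. Taking the minimum with $\pi_t$ does not change it. Put $v=b_{t-1}A_t$, so that $b_{t-1}(\mathrm{Id}+\zeta_tA_t)=b_{t-1}(\mathrm{Id}+A_t)+(\zeta_t-1)v$. Expanding the square gives
$$\Psi_t\le\Psi_{t-1}+(\zeta_t-1)c_t+16\sum_s\frac{v(s)^2}{\pi_t(s)},\tag{3}$$
where $c_t$ is determined by the past and $y_t$, and $|c_t|\le2\|v\|_1=O(1/n)$.

Let $\mathrm{in}_t(s)$ and $\mathrm{out}_t(s)$ be the amounts of $\pi_{t-1}$ moved to and from $s$. Since $b_{t-1}\le\pi_{t-1}$, we have $v(s)^2\le\mathrm{in}_t(s)^2+\mathrm{out}_t(s)^2$. The outflows contribute $O(1/n^2)$ to (3). For the inflows, $\mathrm{in}_t(s)\le\min(2/n,\pi_t(s))$, and therefore
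$$\frac{\mathrm{in}_t(s)^2}{\pi_t(s)}\le\frac3n\cdot\frac{\mathrm{in}_t(s)}{\pi_t(s)+1/n}\le\frac3n\Big(\log\frac{\pi_t(s)+1/n}{\pi_{t-1}(s)+1/n}+\frac4n\Big).$$
The last step uses $x\le-\log(1-x)$ and $\pi_t(s)-\mathrm{in}_t(s)\ge(1-2/n)\pi_{t-1}(s)$.

Sum (3) over time. The logarithms telescope, and the maximal form of Azuma's inequality controls the martingale term. With probability at least $1-e^{-2\ell^2}$,
$$\max_t\Psi_t=O\Big(\frac{k\log n}n+\frac{kT}{n^2}+\frac{\ell\sqrt T}n\Big)=O(1/m)\le\frac\theta{1000},$$
where we used $T\ge n$ and (1). If $\pi_t(s)\ge\theta/2$, this gives $(1-b_t(s)/\pi_t(s))^2\le1/500$. ∎

We now transfer moment bounds from $\mathbb Q$ to the real run, in the manner of the proof that privacy implies generalization (Dwork et al., 2015).

**Lemma 6.** For every $t$, $\ \mathbb P(G_{<t}\setminus G_t)\le2n^2e^{-\ell}$.

*Proof.* **Condition (a).** Let $J$ consist of $\ell$ ordinary records. On $\Omega_t$, the inequality $\pi_{j,t}(s_{j,t})<3\theta$ implies $\tilde\pi_{j,t}(s_{j,t})<4\theta$. Fix a background on which Lemma 5 holds for all $j\in J$. Under $\mathbb Q$ the latter events are then independent, and each has probability at most $1-0.95(1-4k\theta)\le0.1$.

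If (a) fails, a uniformly random such $J$ has $\pi_{j,t}(s_{j,t})<3\theta$ for all its members with probability at least $3^{-\ell}$. By Lemma 4, the probability that $G_{<t}$ holds and (a) fails is at most
$$3^\ell\Big(e\big(0.1^\ell+\ell e^{-2\ell^2}\big)+2e^{-2\ell^2}\Big)\le e^{-\ell}.$$

**Condition (b).** Fix a record $u$, distinct pairs $H_1,\dots,H_\ell$ not containing $u$, and ordinary records $j_1,\dots,j_\ell\ne u$, possibly repeated. We claim that
$$\mathbb E\Big[\prod_{a=1}^\ell M_t(j_a,u,H_a);\ G_{<t}\Big]\le O(k\ell)^\ell.\tag{4}$$
Let $J$ contain all these records. Define $\tilde M_t$ in the same way as $M_t$, but count the births at steps $i$ with $\tilde\pi_{j,i-1}(s_{j,i-1})\ge\theta/2$. Call these steps *admissible* for $j$. Each $\tilde M_t(j_a,u,H_a)$ is a function of $O_{\le t}$, is at most $T$, and dominates $M_t(j_a,u,H_a)$ on $\Omega_t$.

Work under $\mathbb Q$, and fix a background on which Lemma 5 holds for all $j_a$. Condition also on the visits of $u$ and of the $j_a$. The $\ell$ factors are then independent, because they depend on different pairs.

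Consider one factor, with record $j$ and pair $H$. After averaging over the visits of $H$, a clone in state $s$ moves at step $i$ with probability
$$\frac{\zeta_i\,r(H)}{\tilde W_i}\cdot\frac{r_i(j,s)}{r(H)}=\frac{\zeta_i\,r_i(j,s)}{\tilde W_i}.$$
This is the transition rule of $j$ itself. Let $p_i$ be its value at $s=s_{j,i-1}$, and let $q_i$ be the probability that a clone born at step $i$ would survive to $t$.

Let $X$ be an independent copy of this chain, started from $s_{j,0}$ at time zero, so that $X_i$ has law $\mu_{j,i}$. The events
$$\{X_{i-1}=s_{j,i-1},\ \text{ and }X_{i'}\ne s_{j,i'}\text{ for }i\le i'\le t\},\qquad i=1,\dots,t,$$
are disjoint, since two paths separate for the last time only once. The $i$-th event occurs if $X$ agrees with $j$ before step $i$, does the opposite of $j$ at step $i$, and then survives. At an admissible step, $X$ agrees with $j$ with probability at least $\theta/3$. Summing over admissible steps $i\le t$ gives
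$$\sum_{i:\ j\text{ visited}}(1-p_i)\,q_i+\sum_{i:\ j\text{ not visited}}p_iq_i\le\frac3\theta=O(k).\tag{5}$$

The conditional mean of our factor is
$$\sum_{i:\ j\text{ visited}}q_i+Y,\qquad Y=\sum_{i:\ j\text{ not visited}}q_i\,\mathbf 1\{u\in V_i\},$$
again with sums over admissible steps. The first sum is $O(k)$ by (5), as $p_i\le1/2$. Now let the visits of $u$ be random. They are independent of those of $j$, and $u$ is visited at step $i$ with conditional probability at most $2p_i$. Hence (5) gives $\mathbb Ee^Y\le e^{O(k)}$, and so $\|Y\|_{L^\ell}=O(k+\ell)$.

By Hölder's inequality, the product has mean at most $O(k+\ell)^\ell$ on these backgrounds. It never exceeds $T^\ell\le e^{\ell^2}$, so the exceptional events in Lemmas 4 and 5 contribute $O(1)$. Lemma 4 now yields (4).

Averaging (4) over $j_1,\dots,j_\ell$ gives the same bound for $\prod_aD_t(u,H_a)$. A block has at most $(20e\ell)^\ell$ subsets of $\ell$ pairs. By Markov's inequality, the probability that $G_{<t}$ holds and (b) fails for a given record and block is at most $O(k\ell^2/N)^\ell$. This is at most $e^{-\ell}$ by the choice of $C_1$. There are at most $n^2$ choices of a record and a block. ∎

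*Proof of Theorem 2.* Use the replacement twin, with $O_t=(y_t,\tilde I_t)$. An exact run on $S'$ has one-step density $\tilde r_j/n$. By Lemma 2, its ratio to the twin's density is $1+O(\gamma\ell^2/n)$, and the two have the same support. Lemma 1 with $x=\ell$ gives, for every set $A$ of transcripts,
$$\mathbb P_S(A)\le e^{\epsilon}\,\mathbb P_{S'}(A)+e^{-\ell}+\mathbb P(\tau<T),\qquad\epsilon=O\big(\gamma\ell^{5/2}\sqrt T/n\big).$$
Lemmas 3 and 6 give $\mathbb P(\tau<T)\le Te^{-m'}+2Tn^2e^{-\ell}$. The additive error is thus at most $4n^4e^{-\ell}\le\delta$. Exchanging $S$ and $S'$ completes the proof. ∎

### 5.4 The main result

Let $\sigma^*$ be the infimum of those $\sigma$ for which Algorithm 1 is $(\epsilon,\delta)$-differentially private for every $k$-state rule. The attack and the privacy guarantee together determine it.

**Theorem 3.** There is an absolute constant $C$ such that, if $k\ge2$, $0<\delta\le\epsilon\le1/100$ and $nk^2\le T\le n^2/(Ck^2\Lambda^8)$, then
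$$\frac1C\Big(\frac k{\Lambda^{3/2}}+\frac{\sqrt T}{n\epsilon}\Big)\le\sigma^*\le C\Big(k\Lambda^{7/2}+\frac{\Lambda^3\sqrt T}{n\epsilon}\Big).$$
Every $\sigma$ above the right-hand side gives privacy. For this it is enough that $\epsilon\le1$ and $n\le T\le n^2/(Ck^2\Lambda^8)$.

*Proof.* **Upper bound.** If $\sigma>T/\delta$, every transcript is within total variation distance $\delta/2$ of pure noise, and we are done. Otherwise, fix neighbors $S,S'$ and put
$$\eta=\frac\delta{10T}\le\frac1\sigma,\qquad a=\sqrt{2\log(2(n+1)k/\eta)}=O(\sqrt\Lambda).$$
Given $y_{<t}$, the records of $S$ and $S'$ have at most $(n+1)k$ possible gradients. Let $B_t$ be the set of $y$ with $|\langle y,g\rangle|\le1+\sigma a$ for all these gradients $g$. A Gaussian with covariance $\sigma^2\mathrm{Id}$ and mean in the unit ball gives $B_t$ probability at least $1-\eta$.

Condition each output distribution on $B_t$. This changes the law of each transcript by at most $\delta/10$ in total variation. Take $\nu_t$ to be the centered Gaussian conditioned on $B_t$. The logarithm of each density is then at most $a/\sigma+3/(2\sigma^2)+2\eta$ in absolute value, so the new process is $O(\sqrt\Lambda/\sigma)$-flat. Theorem 2, applied with $\delta/2$, makes its transcripts $(\epsilon,\delta/2)$-indistinguishable. Undoing the conditioning adds $(1+e^\epsilon)\delta/10\le\delta/2$.

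**Lower bound.** Take the memoryless rule $g_t=z$, with $S=(0,\dots,0)$ and $S'=(1,0,\dots,0)$. Record 1 is visited at least $T/(2n)$ times with probability at least $1/2$. So the event $\sum_ty_t>0$ has probability $1/2$ under $S$, and at least
$$\tfrac12+\tfrac12\,\mathbb P\big(0\le\xi\le\sqrt T/(2n\sigma)\big)$$
under $S'$, where $\xi$ is standard normal. Privacy forces the last probability to be at most $4\epsilon$, and hence $\sigma=\Omega(\sqrt T/(n\epsilon))$.

For the same rule, if $\sigma\le1/(6\sqrt{\log n})$, the event $\max_ty_t>1/2$ has probability at most $1/n$ under $S$ and at least $1/2$ under $S'$. So $\sigma^*\ge1/(6\sqrt{\log n})$, which is $\Omega(k/\Lambda^{3/2})$ when $k<300\log n$. For larger $k$, Theorem 1 gives $\sigma^*\ge k/(300\log n)$. ∎

**Remark 1.** In terms of bits, within this range of $T$, a memory of $\log_2\sigma-O(\log\Lambda)$ bits per record costs only logarithmic factors in $\epsilon$. For $\sigma\ge1$, a memory of $\log_2\sigma+\log_2\log n+O(1)$ bits can remove privacy entirely. For one-bit rules, the guarantee extends to $n^2/O(\Lambda^8)$ steps.

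## 6 Other Approaches

The algorithm of Arora et al. (2020) has a simpler analysis, because its bit ignores the data and the iterates. One can reveal which steps are fresh. Given this pattern, the fresh records arrive in uniformly random order, and amplification by shuffling applies (Feldman et al., 2021). This also covers their stopping time and their average over fresh steps, which are not functions of the transcript alone. The reduction is unavailable once the bit depends on the loss.

One could also simplify the twin by letting every unattached movable record belong to $E$. The obstacle is that a $k$-state rule is a read-once branching program of width $k$. Such programs can magnify a small bias in their input by a factor that is a power of $\log T$ growing with $k$ (Brody and Verbin, 2010; Steinberger, 2013). Restricting $E$ to records in likely states is what gives the linear bound (5).

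## 7 Conclusion

Hidden per-record memory adds a term proportional to the number of states to the noise that SGD needs, up to logarithmic factors. Below this threshold, amplification by subsampling holds for arbitrary adaptive rules. We have not optimized the logarithms, and our guarantee says nothing about constant $\sigma$, even for one bit. The two bounds match only for $nk^2\le T\le\tilde O(n^2/k^2)$, which requires $k\le\tilde O(n^{1/4})$. Longer runs and fixed-size mini-batches remain open.

## Appendix A: Proof of Theorem 1

Put $\bar\sigma=\max(\sigma,1)$, $a=1/(3\bar\sigma)$, $h=\lceil21\bar\sigma\log n\rceil$ and $P=\lceil2\log_2n\rceil$. Divide time into phases $0,\dots,P$ of $\lceil2nh/a\rceil$ steps each. Together they take at most $nk^2\le\min(T,n^2)$ steps, and later steps are ignored. Let $p(t)$ be the phase of step $t$.

First allow unbounded memory. Record $j$ holds an integer $v_j$, initially $z_j$. When visited, it uses the gradient $\operatorname{sign}(v_j)$ and then subtracts $\operatorname{sign}(y_t)$ from $v_j$. Between phases, all $v_j$ are doubled. At the end of phase $P$,
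$$\sum_jz_j-\sum_t2^{-p(t)}\operatorname{sign}(y_t)=2^{-P}\sum_jv_j .\tag{6}$$

If $v_j\ne0$ and $j$ is visited, then $\operatorname{sign}(y_t)\operatorname{sign}(v_j)$ has mean $\mathbb P(|\xi|\le1/\sigma)\ge2a$. The visit therefore multiplies $U=e^{a|v_j|}$, in expectation, by at most $\cosh a-2a\sinh a\le1-a^2$. If $v_j=0$, the visit makes $U=e^a\le2-a^2$. In either case, one step within a phase gives
$$\mathbb E[U_{\rm new}\mid\text{past}]\le(1-a^2/n)\,U+1/n .$$

Suppose that $|v_j|\le2h$ at the start of a phase. Then $\mathbb EU\le e^{2ah}+a^{-2}$ throughout the phase, and $\mathbb EU\le1+a^{-2}$ at its end. By Markov's inequality, each of the following has probability at most $2a^{-2}e^{-ah}\le n^{-6}$:

- $|v_j|>3h$ at a given step of the phase;
- $|v_j|>h$ at the end of the phase.

The probability that $j$ is not visited in the phase is also at most $n^{-6}$. By induction over phases and a union bound, with probability at least $1-1/n$ none of these events occurs for any record. The right-hand side of (6) is then at most $h/n<1/2$ in absolute value. Rounding $\sum_t2^{-p(t)}\operatorname{sign}(y_t)$ recovers $\sum_jz_j$.

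To obtain a finite-state rule, clip the stored value to $[-3h,3h]$, and also store the parity of the phase of the last visit, initially even. A record doubles its value at the start of a visit if that parity differs from the current one. On the event above, this rule produces the same transcript as the unbounded one. It has $2(6h+1)\le k$ states. ∎
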